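# Regularization Paths of MM Algorithms Can Have Infinitely Many Knots

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a concave penalty such as SCAD or MCP, the estimate one reports is the stationary point reached by an algorithm. Two standard choices are majorization-minimization (MM) algorithms: local linear approximation (LLA) and minimization by iterated soft thresholding (MIST). The lasso, the exact SCAD minimizer and the one-step SCAD estimator change their selected model only finitely often as the penalty parameter varies. We ask whether a fully iterated MM algorithm does the same.

It does not. For every $p\ge4$ and every admissible MIST step size, and also for LLA, there is an open set of data on which the path returns infinitely often to each of $2^{\lfloor p/4\rfloor}$ models. Warm starts are no remedy: however fine the grid, one extra grid point can force any of these models. The result extends to logistic regression. Conversely, for generic least squares problems with SCAD or MCP the knots are countable, and away from finitely many penalty values a grid of $n$ points shows at most a power of $\log n$ model changes. Arbitrarily large powers are needed as $p$ grows.

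## 1 Introduction

Concave penalties reduce the bias of the lasso but can create several local minima. The algorithm and its starting value then become part of the definition of the estimator. Schifano, Strawderman and Wells (2010) introduced MIST and compared it with the LLA algorithm of Zou and Li (2008) over a grid of penalty parameters $\lambda$. They found that the two can stop at different solutions from a common start, and they drew attention to sensitivity to the starting value. Their convergence theory treats one $\lambda$ at a time. Here we consider the whole computed path and ask how often its selected model can change.

Known results suggest a finite answer. The lasso path is piecewise linear (Efron et al., 2004), with $(3^p+1)/2$ segments in the worst case (Mairal and Yu, 2012). For SCAD and MCP, Zhang (2010) traces a piecewise linear path of stationary points. The global minimizers for these two penalties, and the result of any fixed number of MM steps, are semialgebraic in $\lambda$, so their supports change finitely often. In practice paths are computed with warm starts (Breheny and Huang, 2011; Mazumder, Friedman and Hastie, 2011). Computed solutions are known to behave well under sparsity and restricted eigenvalue conditions (Fan, Xue and Zou, 2014; Wang, Liu and Zhang, 2014). We know of no earlier work on whether the fully iterated path has finitely many knots.

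Section 2 introduces the algorithms and states the main result. Section 3 gives upper bounds and treats random data, including logistic regression. Section 4 illustrates the mechanism with four predictors, and Section 5 is a discussion. All proofs are in the Appendix.

## 2 Paths of MM algorithms for concave penalties

Consider the objective function

$$\xi_\lambda(\beta)=g(\beta)+\sum_{j=1}^p\tilde p(|\beta_j|;\lambda),\qquad \lambda>0 .$$

Unless stated otherwise, $g(\beta)=\frac12\beta^TG\beta-z^T\beta$ is the least squares loss, where $G=X^TX/N$ is positive definite and $z=X^Ty/N$. We treat the four nonconvex penalties listed by Schifano et al. (2010). Each vanishes at zero, and the derivatives $\pi_\lambda(r)=\tilde p'(r;\lambda)$ are

$$\min\Big\{\lambda,\frac{(a\lambda-r)_+}{a-1}\Big\},\qquad \Big(\lambda-\frac ra\Big)_+,\qquad \frac{\lambda\delta}{(1+\delta r)^2},\qquad \frac{\lambda\delta}{1+\delta r},$$

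with $a>2$ and $\delta>0$. These are SCAD (Fan and Li, 2001), MCP (Zhang, 2010), the Geman–Reynolds penalty and the logarithmic penalty. Let $\kappa$ be the Lipschitz constant of $\pi_\lambda$. It equals $1/(a-1)$ for SCAD and $1/a$ for MCP.

With $S(u;v)=\operatorname{sign}(u)(|u|-v)_+$ applied componentwise, the two updates are

$$\text{MIST:}\quad M_\lambda(\alpha)=S\big(\alpha-t\nabla g(\alpha);\,t\,\pi_\lambda(|\alpha|)\big),$$

$$\text{LLA:}\quad M_\lambda(\alpha)=\arg\min_\beta\Big\{g(\beta)+\sum_j\pi_\lambda(|\alpha_j|)\,|\beta_j|\Big\}.$$

For MIST we take $t=\vartheta/\|G\|$, where $\|G\|$ is the largest eigenvalue and $\vartheta\in(0,1)$ is fixed. This is the range in which the surrogate strictly majorizes the objective.

A *run* is a sequence $\beta^{k+1}=M_\lambda(\beta^k)$. It *selects* the model $\mathcal A$ if all but finitely many iterates have support $\mathcal A$. The *cold path* uses $\beta^0=0$ at every $\lambda$. A *knot* is a value of $\lambda$ having no neighborhood on which the cold path selects a single model. For a compact interval $I$, divide $I$ into $n$ equal parts, and let $K_n(I)$ count the adjacent pairs of grid points at which the cold path does not select the same model.

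The *warm path* on a decreasing grid starts its first run at $0$ and each later run at a limit point of the preceding one.

**Theorem 2.1.** *Fix one of the four penalties and a value $\lambda^*$ at which $\kappa<1$. Fix either LLA or MIST with any $\vartheta\in(0,1)$. Let $p\ge4$ and $q=\lfloor p/4\rfloor$. There exist a positive definite correlation matrix $G^*$, a vector $z^*$, an interval $\Lambda=[\lambda_-,\lambda_+]$ around $\lambda^*$, and $2^q$ distinct models such that the following hold for all $(G,z)$ in a neighborhood of $(G^*,z^*)$.*

1. *The cold path selects each of these models on infinitely many subintervals of $\Lambda$, separated from one another by knots.*
2. *$K_n(\Lambda)\ge\gamma(\log n)^q$ for some $\gamma>0$ and all large $n$.*
3. *Take any finite decreasing grid that contains $\lambda_+$ and ends at $\lambda_-$, and any one of the $2^q$ models. One point can be added to the grid so that the warm path selects that model at the added point and at every later one.*
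4. *At $\lambda=\lambda_+$, there is a segment of starting values, with one end at $0$, along which each model is selected on infinitely many separate intervals.*

*For SCAD with $a=3.7$, the off-diagonal entries of $G^*$ can be taken to be at most $0.75$ in absolute value. For the other three penalties, the least eigenvalue of $G^*$ can be taken arbitrarily close to $\kappa$.*

Part 3 shows that the warm-started estimate at the fixed value $\lambda_-$ has no limit as the mesh of the grid tends to zero. Thus "the solution obtained by decreasing $\lambda$ continuously" is not in general defined for these algorithms.

**Remark 2.2.** The mechanism comes from dynamical systems. When a stable point disappears at a fold, a flow generically leaves along one trajectory. A map leaves along a continuum of orbits, which may end at different attractors. Such indeterminate bifurcations were studied by Thompson and Soliman (1991) and Breban, Nusse and Ott (2003). Fiedler and Scheurle (1996) showed that discretization acts like periodic forcing and can split connecting orbits, and Lemma A.3 below is a discrete Melnikov calculation. What is new here is that the effect occurs robustly for standard penalties and monotone algorithms, and that it can be nested to any depth. It differs from the chaos of gradient descent with large steps (Liang and Montúfar, 2025), since every step here is a descent step and $\vartheta$ may be arbitrarily small.

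## 3 The extent of the instability

### 3.1 Upper bounds for SCAD and MCP

Call $G$ *generic* if $G_{\mathcal{AA}}-\kappa\Delta$ is nonsingular for every nonempty $\mathcal A$ and every diagonal matrix $\Delta$ with entries in $\{0,1\}$. The identity is generic, so almost every correlation matrix is.

**Theorem 3.1.** *Consider LLA or MIST with SCAD or MCP. Let $G$ be generic. For all $z$ outside finitely many hyperplanes:*

1. *The cold path has at most countably many knots.*
2. *There is a finite set $E$ such that every compact interval $I\subset(0,\infty)\setminus E$ satisfies $K_n(I)=O((\log n)^m)$ for some finite $m$.*
3. *If the least eigenvalue of $G$ exceeds $\kappa$, the number of knots is finite.*

Theorem 2.1 shows that part 1 cannot be improved, and that the threshold in part 3 is sharp for MCP. Its proof also gives infinitely many disjoint intervals with $K_n\ge\gamma(\log n)^{q-1}$. One of them avoids $E$, so the exponent in part 2 must sometimes be at least $\lfloor p/4\rfloor-1$.

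### 3.2 Random data and logistic regression

The proof of Theorem 2.1 needs only that $\nabla g$ be uniformly close to $G^*\beta-z^*$ on a fixed ball. It therefore covers sampling error and nonquadratic losses.

**Corollary 3.2.** *Fix a penalty, $\lambda^*$ and an algorithm as in Theorem 2.1, and let $p\ge4$.*

1. *In every linear model with $N>p$ independent observations, nonsingular Gaussian predictors and nondegenerate Gaussian errors, the four conclusions of Theorem 2.1 hold with positive probability.*
2. *There is such a model in which they hold with probability tending to one as $N\to\infty$.*
3. *For SCAD and MCP, there is a logistic model with Gaussian predictors and no intercept in which they hold, on a suitable interval, with probability tending to one. Here MIST uses $t=\vartheta/\|X^TX/(4N)\|$.*

## 4 Example: SCAD with four predictors

Let $a=3.7$, $\lambda^*=1$, and

$$G=\begin{pmatrix}1&.75&-.2&-.2\\ .75&1&-.2&-.2\\ -.2&-.2&1&-.75\\ -.2&-.2&-.75&1\end{pmatrix},\qquad z=\begin{pmatrix}.5\\ .5\\ 1.25\\ 1.25\end{pmatrix}.$$

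We call the first two coefficients *rivals* and the last two *drivers*. There are four stationary points: $A=(0,0,1,1)$, a saddle $B\approx(1.53,1.53,7.44,7.44)$, a minimizer $C_1\approx(3.65,0,7.92,7.92)$, and its mirror image $C_2$.

Run LLA from zero with $\lambda$ slightly below $1$. While the rivals are zero, both drivers equal

$$v_k=\lambda+\tfrac{135}{13}(1-\lambda)\big\{(40/27)^k-1\big\}.$$

The run lingers near $A$ and then travels to $B$. As $\lambda\uparrow1$, the points it visits on the way nearly repeat each time $1-\lambda$ is multiplied by $27/40$.

Now make the rivals slightly unequal. Subtract $\epsilon/2$ from $G_{13}$ and $G_{14}$, add it to $G_{23}$ and $G_{24}$, and set $(z_1,z_2)=(.5-7\epsilon,\,.5+7\epsilon)$. The first rival is then favored when $v>7$ and the second when $v<7$. For small $\epsilon$, the winner depends on whether a weighted average of the $v_k$ exceeds $7$.

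This average starts at the first iterate whose rivals exceed $1$, and its weights decay by the factor $27/40$. An iterate with rivals exactly equal to $1$ has $v=5.625$. The average is about $6.77$ if that iterate is just included and about $7.33$ if it is just excluded. The winner therefore changes within every cycle, and the selected model alternates infinitely often between $\{1,3,4\}$ and $\{2,3,4\}$. The Appendix makes this argument rigorous.

## 5 Discussion

Convergence at each $\lambda$ does not make the path of an MM algorithm well behaved. A warm-started estimator needs its grid as part of its definition, and refinement does not remove this dependence. On the other hand, Theorem 3.1 helps explain why the infinitely many knots are easy to miss, since the number visible on a grid grows very slowly.

The results have limits. The open sets depend on the algorithm and may be small, and we do not estimate their probability in typical designs. Part 3 of Theorem 2.1 does not address a prescribed sequence of grids, such as equally spaced ones. We have not treated $p\le3$, the sharp eigenvalue threshold for SCAD, coordinate descent or accelerated versions of MIST.

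## A Appendix

Section A.1 constructs a symmetric block of four predictors. Section A.2 shows that a small asymmetry makes its outcome depend on timing. Section A.3 links $q$ blocks to prove Theorem 2.1. Sections A.4 and A.5 prove the results of Section 3.

We use some standard MM facts. Call $g$ *admissible* if it is coercive and $C^2$ with positive definite Hessian and, for MIST, $t\sup\|\nabla^2g\|<1$. The surrogate is then strongly convex on bounded sets. This gives the following, for bounded $\alpha$ and for $\lambda$ in a compact interval.

- $M_\lambda(\alpha)$ is Lipschitz in $(\alpha,\lambda)$. For quadratic losses it is also continuous in $(G,z,t)$.
- $\xi_\lambda(M_\lambda\alpha)\le\xi_\lambda(\alpha)-\gamma\|M_\lambda\alpha-\alpha\|^2$ for some $\gamma>0$. Hence the number of steps exceeding a given length is bounded uniformly over runs. Limit points are fixed points, and these are exactly the stationary points.
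- $\xi_\lambda\le\xi_\lambda(\alpha)$ on the segment from $\alpha$ to $M_\lambda\alpha$, by convexity of the surrogate (cf. Jacobson and Fessler, 2007).

For a quadratic loss, $\beta^+=M_\lambda(\beta)$ is characterized componentwise by

$$0\in H(\beta^+-\beta)+G\beta-z+\pi_\lambda(|\beta|)\,\partial|\beta^+|,\tag{1}$$

where $H=I/t$ for MIST and $H=G$ for LLA. A zero coordinate of $\beta^+$ is *strict* if $0$ is interior to the corresponding interval in (1). Strict zeros persist under small perturbations.

To treat both algorithms together, a tilde denotes the current iterate for MIST and the next iterate for LLA. Thus $\tilde v_k$ is $v_k$ or $v_{k+1}$, respectively.

### A.1 A symmetric block of four predictors

Write $\pi=\pi_{\lambda^*}$. Let $r_0=\lambda^*$ for SCAD and $r_0=0$ otherwise. Then $\pi$ is constant on $[0,r_0]$, and beyond $r_0$ it strictly decreases as long as it is positive. For $0<d<\kappa$ put

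$$\phi(r)=dr+\pi(r),\qquad \zeta=\phi(r_0).$$

There is $r_1>r_0$ such that $\phi$ is $C^1$ with $\phi'<0$ on $[r_0,r_1]$. For SCAD take $r_1=a\lambda^*$. The equation $\phi=\zeta$ has exactly one root $v^*$ besides $r_0$, and $v^*>r_1$. We have $\phi\le\zeta$ on $[0,v^*]$, and beyond $v^*$ the slope of $\phi$ is bounded below by a positive constant.

Define

$$G_0=\begin{pmatrix}1&1-d&-c/2&-c/2\\ 1-d&1&-c/2&-c/2\\ -c/2&-c/2&1&d-1\\ -c/2&-c/2&d-1&1\end{pmatrix},\qquad z_0=(b,b,\zeta,\zeta)^T,$$

subject to

$$c>0,\qquad c^2<d(2-d),\qquad b\ge0,\qquad b+cr_0<\pi(0).\tag{2}$$

Then $G_0$ is positive definite and $\|G_0\|\ge2-d$. Let $\xi_0$ and $T$ be the objective and update for these data at $\lambda^*$, with $t_0=\vartheta/\|G_0\|$. For $x\in\mathbb R^4$ write

$$u=(x_1+x_2)/2,\qquad w=(x_1-x_2)/2,\qquad v=(x_3+x_4)/2 .$$

**Lemma A.1.** *One can choose $d,c,b$ satisfying (2) so that the stationary points of $\xi_0$ are exactly*

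$$A=(0,0,r_0,r_0),\quad B=(u_B,u_B,v_B,v_B),\quad C_1=(2u_C,0,v_C,v_C),\quad C_2=(0,2u_C,v_C,v_C).$$

*Here $r_0<u_B<r_1$, $u_B<u_C$, $v_B,v_C>v^*$, and the zeros of $C_1,C_2$ are strict. For SCAD with $a=3.7$ one may take $(d,c,b)=(.25,.4,\lambda^*/2)$. For the other penalties, any $d\in(0,\kappa)$ and any sufficiently small $c$ will do.*

*Proof.* Let $x$ be stationary. The map $r\mapsto(2-d)r+\pi(|r|)\partial|r|$ is strictly increasing because $2-d>\kappa$. Subtracting the two driver conditions therefore gives $x_3=x_4=v$. The remaining conditions are

$$\zeta+cu\in dv+\pi(|v|)\partial|v|,\qquad y:=b+cv-2(1-d)u\in dx_j+\pi(|x_j|)\partial|x_j|\quad(j=1,2).$$

Nonzero rivals have the sign of $y$. If $u<0$, then $du\ge y$, so $(2-d)u\ge cv$ and $v<0$. If $v<0$, then $dv>cu$ and $u<0$. Either case gives $dv>c^2v/(2-d)$ with $v<0$, contradicting (2). Hence $x\ge0$.

It follows that $\phi(v)=\zeta+cu$. This holds also when $v=0$, since then $\zeta+cu\le\phi(0)\le\zeta$. So either $x=A$, or $v=V(u)$, the root of this equation in $[v^*,\infty)$. In the latter case put $Y(u)=b+cV(u)-2(1-d)u$. A positive rival must satisfy $\phi(x_j)=Y(u)$, and a zero rival requires $|Y(u)|\le\phi(0)$. Our choices will give $Y(0)>\phi(0)$, which excludes $u=0$. The points $B$ and $C_s$ correspond to

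$$\phi(u_B)=Y(u_B),\qquad \phi(2u_C)=Y(u_C).\tag{3}$$

We must solve (3) and exclude unequal positive rivals.

*Penalties other than SCAD.* Take $b=\pi(0)-cv^*/2$ with $c$ small. Then $Y(0)=\phi(0)+cv^*/2$, and $Y$ has slope $-2(1-d)+O(c^2)$. The slope of $\phi$ is at least $d-\kappa$. Since $\kappa<1$, each equation in (3) has exactly one root, which is positive and $O(c)$.

Any positive rival has $Y(u)=\phi(x_j)\ge\phi(0)-2(\kappa-d)u$, which forces $u=O(c)$. Thus both rivals lie where $\phi$ is strictly decreasing, and two positive rivals must be equal. Also $\phi(2u_B)<Y(u_B)$ gives $u_C>u_B$, and $0<Y(u_C)=\phi(2u_C)<\phi(0)$ gives strictness.

*SCAD.* By scaling take $\lambda^*=1$. Then $Y(u)=y_0-2\chi u$, where $y_0=b+c(1+d)/d$ and $\chi=1-d-c^2/(2d)$. Put $\bar r=\kappa/(\kappa-d)$, and suppose that

$$da<1,\quad \chi>\kappa-d,\quad \max\{1+\chi\bar r,\ 1+d+2\chi\}<y_0<\min\{1+\chi/d,\ a(d+2\chi)\}.\tag{4}$$

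Since $\phi(r)+\chi r$ is strictly increasing, (3) has unique roots, with $1<u_B<a$ and $\bar r<2u_C<1/d$. On the last interval $\phi<1$, which gives strictness.

The pairs $x_1>x_2>0$ with $\phi(x_1)=\phi(x_2)$ lie on the segment from $(\bar r,0)$ to $(1,1)$, or on the polygonal line through $(1/d,0)$, $(1+1/d,1)$ and $(a,a)$. The function $\phi(x_2)+\chi(x_1+x_2)$ is affine on each of the three segments. Evaluating it at their endpoints and using (4), it is below $y_0$ on the first and above $y_0$ on the other two. So none of these pairs is stationary.

For general $a$, take $b=0$ and $c=(a+1)d/(1+d)$, so that $y_0=a+1$. As $d\to0$, the outer bounds in (4) tend to $3$ and $2a$, so (2) and (4) hold. Moreover $2u_C\to a+1$, while $u_B$ tends to the root of $2u+\pi(u)=a+1$, which is below $(a+1)/2$. Thus $u_B<u_C$ for small $d$.

For the stated values at $a=3.7$, we have $\chi=.43$, $y_0=2.5$ and $\bar r=40/13$. Conditions (2) and (4) hold, with $u_B\approx1.53$ and $u_C\approx1.82$. ∎

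An *$\eta$-step* is an update for the data $(G_0,z_0+e)$ in which $\|e\|_\infty$, $|\lambda-\lambda^*|$ and $|t-t_0|$ are at most $\eta$. An *$\eta$-run* is a sequence of such steps, where $e$ may change arbitrarily between steps. The *biases* of a step from $x$ are

$$\iota_j=e_j+\pi(x_j)-\pi_\lambda(x_j),\qquad j=3,4.$$

Put $h=h'=1/t$ for MIST, and $h=d$, $h'=2-d$ for LLA. Let $Q=\{x:x_1=x_2=0,\ x_3,x_4\ge0\}$.

**Lemma A.2.** *There is $\theta_*\in(r_0,r_1)$ such that, for small $\eta$, every $\eta$-step from $x\in Q$ with $x_3,x_4\le\theta_*$ ends at a point $x^+\in Q$ satisfying the following.*

(a) $|x_3^+-x_4^+|\le\max\{|x_3-x_4|,\ |e_3-e_4|/(1-d)\}$.

(b) *If $x_3,x_4\le r_0$ and $\iota_3,\iota_4\le0$, then $x_3^+,x_4^+\le r_0$.*

(c) $\|H(x^+-x)\|_\infty\ge\min(\iota_3,\iota_4)$.

*For SCAD, any $\lambda\ge\lambda^*$ is also allowed.*

*Proof.* Let $x^+$ minimize the surrogate with the rivals held at zero. The driver block of $H$ has nonpositive off-diagonal entries, and the driver entries of $(H-G_0)x+z_0+e$ are positive. So $x^+\ge0$, and

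$$[H(x^+-x)+G_0x]_j\ge\zeta-\pi(x_j)+\iota_j\qquad(j=3,4),\tag{5}$$

with equality if $x_j^+>0$. Suppose $x_3,x_4\le\theta\le\theta_*$. Applying the equality to the larger new driver gives

$$\max(x_3^+,x_4^+)\le\theta+\{\zeta-\phi(\theta)+\max(\iota_3,\iota_4,0)\}/h.\tag{6}$$

By (2) and (6), $|b+c\tilde v+e_j|<\pi_\lambda(0)$ for $j=1,2$ when $\theta_*-r_0$ and $\eta$ are small. Hence $x^+$ is the unrestricted minimizer, and its rivals are strict zeros.

Taking $\theta=r_0$ in (6) gives (b). Subtracting the two relations (5), and using that $\pi_\lambda$ is $1$-Lipschitz, gives

$$h'|x_3^+-x_4^+|\le(h'-1+d)|x_3-x_4|+|e_3-e_4|,$$

which proves (a). The smaller old driver has $[G_0x]_j\le dx_j$ and $\phi(x_j)\le\zeta$, so (5) gives (c). ∎

On points $(u,u,v,v)$ with $u,v\ge0$, condition (1) shows that $T$ acts by

$$\begin{aligned}h'u_{k+1}&=(y_k)_+,\qquad y_k=(h'-2+d)u_k+b-\pi(u_k)+c\tilde v_k,\\ hv_{k+1}&=(h-d)v_k+\zeta-\pi(v_k)+c\tilde u_k .\end{aligned}\tag{7}$$

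This map preserves the componentwise order. For MIST that is immediate. For LLA, substitute the second equation into the first and use $c^2<d(2-d)$.

Let $A_\theta=(0,0,\theta,\theta)$. For $r_0<\theta\le\theta_*$ we have $TA_\theta=A_{f(\theta)}$, where

$$f(\theta)=\theta+\{\zeta-\phi(\theta)\}/h>\theta .$$

The orbit $x^k(\theta)=T^kA_\theta$ is therefore nondecreasing in both $k$ and $\theta$, and it is bounded by $B$. By Lemma A.1 it converges to $B$.

### A.2 Dependence of the outcome on timing

Call $\theta\in(r_0,\theta_*)$ *regular* if $y_k(\theta)\notin\{0,h'r_0\}$ for all $k$. Along a regular orbit, zero rivals are strict and positive rivals differ from $r_0$.

All but countably many $\theta$ are regular. To see this, suppose $y_k(\theta)=y_k(\theta')\le h'r_0$ with $\theta<\theta'$. Every term of $y_k$ is nondecreasing in $\theta$, so $\tilde v_k(\theta)=\tilde v_k(\theta')$. For MIST this contradicts (7), because $h>d$. For LLA it forces $\pi(v_j(\theta))=0$ for some $j\le k$. Then $x^k(\theta)$ and $x^{k+1}(\theta)$ have the same penalty weights. So $x^{k+1}(\theta)$ is a fixed point with $u\le r_0$, contradicting convergence to $B$.

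Define $\mu(0)=0$, and $\mu(u)=1-\phi'(u)/h$ for $0<u\le r_1$ with $u\ne r_0$. Then $\mu=1-d/h\in[0,1)$ on $(0,r_0)$, and $\mu$ is bounded below by a constant greater than $1$ on $(r_0,r_1]$. For regular $\theta$ and a number $\bar v$, define

$$W_0=0,\qquad W_{k+1}=1\{u_{k+1}>0\}\,\{\mu(u_k)W_k+\tilde v_k-\bar v\}.\tag{8}$$

This will be the first-order difference between the rivals once the symmetry is broken.

**Lemma A.3.** *There exist $\bar v$ and regular $\theta_1,\theta_2$, with $r_0<\theta_1<\theta_2<f(\theta_1)<\theta_*$, such that $W_k(\theta_1)\to+\infty$ and $W_k(\theta_2)\to-\infty$.*

*Proof.* For regular $\theta$, choose weights $\omega_j\ge0$, positive for large $j$, with $\omega_{j-1}=\mu(u_j)\omega_j$. They are unique up to scale and decay geometrically. By (8),

$$\omega_kW_{k+1}=\sum_{j\le k}\omega_j(\tilde v_j-\bar v).$$

Put $\Psi(\theta)=\sum\omega_j\tilde v_j/\sum\omega_j$. If $\Psi(\theta)\ne\bar v$, then $W_k\to\pm\infty$ with the sign of $\Psi(\theta)-\bar v$. It suffices to find a downward jump of $\Psi$.

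Fix $\theta'>r_0$ with $f(\theta')<\theta_*$, and $n$ with $u_n(\theta')>r_0$. Since $u_n(\theta)=0$ for $\theta$ near $r_0$, there is a largest $\theta_0\in(r_0,\theta')$ with $u_n(\theta_0)\le r_0$. Let $\mu_j^-$ and $\mu_j^+$ be the limits of $\mu(u_j(\theta))$ as regular $\theta$ tend to $\theta_0$ from the left and right. Each $u_j$ is continuous and nondecreasing, and $\mu$ jumps only upward. Hence

$$\mu_j^-\le\mu_j^+\ \text{ for all }j,\qquad \mu_n^-<1,\qquad \mu_j^+>1\ \text{ for }j\ge n .$$

Choose $J$ with $u_J(\theta_0)>r_0$ and normalize $\omega_J=1$. For $j\ge J$ we have $\mu_j^-=\mu_j^+$. By dominated convergence, $\Psi$ has one-sided limits $\Psi^\pm$, which are the averages of $\tilde v_j(\theta_0)$ under the limiting weights $\omega_j^\pm$.

Now $\omega^-\le\omega^+$. On the support of $\omega^+$, the ratio $\omega_j^-/\omega_j^+$ is nondecreasing in $j$. It is less than $1$ at $j=n-1$ and equals $1$ for $j\ge J$. The sequence $\tilde v_j(\theta_0)$ is nondecreasing with limit $v_B$. Moreover $\tilde v_{n-1}\le v_n<v_B$, by (7) and $\tilde u_{n-1}\le r_0<u_B$.

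The ratio and $\tilde v_j$ therefore have strictly positive covariance under the normalized weights $\omega^+$. This says that $\Psi^->\Psi^+$. Take $\bar v$ strictly between these limits, and take regular $\theta_1<\theta_0<\theta_2$ close enough to $\theta_0$. ∎

Fix $u_B<u_-<u_+<u_C$. A point is *at rest* if it lies in $Q$, with $v<\theta_1$ and $|x_3-x_4|\le2\eta/(1-d)$. An $\eta$-run starting at rest *fires* at the first time that $v\ge\theta_1$. By Lemma A.2, it stays at rest before that time and is still in $Q$ at that time.

**Lemma A.4.** *There are disjoint bounded open sets $U_1\subset\{w>0\}$ and $U_2\subset\{w<0\}$, closed balls $D'\subset D$ centered at $B$, and $\eta>0$ with the following properties. Write $U=U_1\cup U_2$.*

(a) *An $\eta$-step from $x\in Q$ with $|x_3-x_4|\le2\eta/(1-d)$ and $\theta_1\le v\le\theta_2$ ends with $v>\theta_2$.*

(b) *An $\eta$-step from $\overline U_s$ ends in $U_s$. If its length is at most $\eta$, both of its ends have $u>u_+$, and the new point has support $\{s,3,4\}$.*

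(c) *After an $\eta$-run visits $D'$, its first point outside $D$, if any, is in $U$. On $D$ both rivals lie in $(r_0,r_1)$, and they remain positive after one $\eta$-step.*

(d) *An $\eta$-run that starts at rest and never enters $U$ has $u<u_-$ throughout.*

*Proof.* Part (a) follows by continuity, since $f\ge f(\theta_1)>\theta_2$ on $[\theta_1,\theta_2]$.

For (c), choose $D$ small enough that its second sentence holds, $u<u_-$ on $D$, and $B$ is the only fixed point in $D$. We claim that for small $D'$, $\eta$ and $\rho>0$, every first exit has $\xi_0<\xi_0(B)-\rho$.

Otherwise there are $(1/n)$-runs starting within $1/n$ of $B$ whose first exits have $\xi_0\ge\xi_0(B)-1/n$. Their exit times tend to infinity. A diagonal subsequence, indexed backward from the exit, converges to an exact orbit $(x^{-j})_{j\ge0}$ of $T$. It has $x^{-j}\in D$ for $j\ge1$, $x^0\ne B$ and $\xi_0(x^0)\ge\xi_0(B)$. By descent its backward limit points are fixed, so $x^{-j}\to B$. Then $\xi_0$ is constant along the orbit, and the orbit is identically $B$. This contradiction proves the claim.

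Since $\phi<\zeta$ on $(r_0,\theta_*]$, we have $\xi_0(A)>\xi_0(A_{\theta_*})\ge\xi_0(B)$. The map $T$ preserves $\{w=0\}$, so a minimizer of $\xi_0$ on this hyperplane is a fixed point, and it must be $B$. Since $\phi'(u_B)<0$, the point $B$ is not a local minimizer in $\mathbb R^4$. So $C_1$ and $C_2$ are the global minimizers.

Decrease $\rho$ so that $U=\{\xi_0<\xi_0(B)-\rho\}$ contains them, and split $U$ into $U_1,U_2$ by the sign of $w$. This proves (c). Descent gives $T(\overline U)\subset U$. The segment from $x\in\overline U$ to $Tx$ cannot meet $\{w=0\}$, so $T(\overline U_s)$ is a compact subset of $U_s$. This gives the invariance in (b) for small $\eta$. The rest of (b) holds because $C_s$ is the only fixed point in $\overline U_s$ and its zero is strict.

For (d), note that $u=0$ until the run fires. By (6), at firing the run is within $o(1)$, as $\eta\to0$, of some $A_\theta$ with $\theta_1\le\theta\le f(\theta_1)$. The exact orbits of these points lie between $x^k(\theta_1)$ and $B$. They reach the interior of $D'$ in a common finite time, with $u\le u_B$ on the way. For small $\eta$ the run follows them into $D'$ with $u<u_-$. By (c) it then stays in $D$ unless it enters $U$. ∎

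We now break the symmetry. Define $(G_\epsilon,z_\epsilon)$ by

$$z_\epsilon-G_\epsilon x=z_0-G_0x+\epsilon\,(v-\bar v,\ \bar v-v,\ w,\ w)^T.\tag{9}$$

For small $\epsilon$, $G_\epsilon$ is again a positive definite correlation matrix.

**Lemma A.5.** *For all small $\epsilon>0$ and $s=1,2$, the run for $(G_\epsilon,z_\epsilon)$ at $\lambda^*$ started from $A_{\theta_s}$ enters $U_s$.*

*Proof.* By descent these runs are bounded uniformly in small $\epsilon$, so they are $\eta$-runs. Suppose the old rivals are nonnegative and the new ones positive. Subtracting their equations in (1) gives

$$w_{k+1}=w_k-\frac{\phi(x_1^k)-\phi(x_2^k)}{2h}+\frac\epsilon h(\tilde v_k-\bar v).\tag{10}$$

For fixed $k$, the $k$th iterate tends to $x^k(\theta_s)$ as $\epsilon\to0$. Regularity, (10) and induction give $hw_k/\epsilon\to W_k(\theta_s)$.

There are constants $\mu_*>1$ and $L$, independent of small $\epsilon$, such that (10) gives $w_{k+1}\ge\mu_*w_k-L\epsilon$ whenever the iterate is in $D$ and $w_k>0$. For $s=1$, Lemma A.3 provides a fixed $k$ at which, for all small $\epsilon$, the iterate is in $D'$ and $w_k>2L\epsilon/(\mu_*-1)$. From then on $w$ grows by a factor of at least $(1+\mu_*)/2$ at each step taken from $D$. The run therefore leaves $D$ with $w>0$, and it enters $U_1$ by Lemma A.4(c). The case $s=2$ is the same with signs reversed. ∎

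### A.3 Proof of Theorem 2.1

**The design.** Take $q$ diagonal copies of $(G_\epsilon,z_\epsilon)$. Append $p-4q$ uncorrelated predictors with unit diagonal and $z_j=0$. Put $\bar u=(u_-+u_+)/2$. For each $i<q$, set the entries between the rivals of block $i$ and the drivers of block $i+1$ to $-\nu/2$, and lower $z$ at those drivers by $\nu\bar u$. This defines $(G^*,z^*)$. The $2^q$ models consist of both drivers and one rival from each block.

Choose $R$ so that the quadratic loss with $\epsilon=\nu=0$ exceeds $2$ on the sphere of radius $R$. We prove the theorem for every admissible $g$ and step $t$ with

$$\sup_{\|\beta\|\le R}\|\nabla g(\beta)-G^*\beta+z^*\|_\infty\le\tau,\qquad \big|t-\vartheta/\|G^*\|\big|\le\tau.\tag{11}$$

The positive constants $\epsilon$, $\nu$, the length of $\Lambda$ (centered at $\lambda^*$) and $\tau$ are taken sufficiently small, in that order. The final two assertions of the theorem then follow from Lemma A.1, since the least eigenvalue of $G_0$ tends to $d$ as $c\to0$.

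By convexity, $g>g(0)+1$ outside the ball. Every run below starts with $\xi_\lambda\le g(0)+1$, and so stays in the ball. For warm starts this uses that lowering $\lambda$ lowers $\xi_\lambda$. The appended coefficients stay zero.

By the optimality conditions, each block performs an $\eta$-run. Its perturbation $e$ is the sum of the $\epsilon$-term in (9), the links and the error in (11), all evaluated at $\tilde\beta$. The link adds $\nu(\tilde u^{(i)}-\bar u)$ to both drivers of block $i+1$. In every block $|e_3-e_4|\le2\tau$. The $\epsilon$-term does not affect the drivers of a block at rest.

Call a block *dormant* if it is at rest with $x_3,x_4\le r_0$. Call a starting value *primed* if block 1 is at rest, the others are dormant, the appended coefficients are zero, and $|x_3-x_4|\le2\tau/(1-d)$ in each block. There are integers $k_1,k_2$ such that runs from primed starts with $\lambda\in\Lambda$ satisfy:

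- **(F1)** A block that fires at time $j$ with $v=\theta_s$ lies, at time $j+k_1$, in a fixed compact subset of $U_s$.
- **(F2)** If block $i$ never enters $U$, then block $i+1$ stays dormant. If block $i$ is in $U$ at time $j$, then block $i+1$ fires by time $j+k_2$.
- **(F3)** At $\lambda_+$, a dormant block 1 stays dormant. At $\lambda_-$, block 1 fires by time $k_2$.

For (F1), Lemma A.2(a) places the block within $O(\tau)$ of $A_{\theta_s}$ when it fires. Now use Lemma A.5 and continuity over finitely many steps.

For (F2), arrange that $\sup|\pi_\lambda-\pi|+\tau<\nu(u_+-u_-)/4$. If block $i$ never enters $U$, Lemma A.4(d) makes the biases of block $i+1$ negative, and Lemma A.2(b) applies. Suppose instead that block $i$ is in $U$ while block $i+1$ is at rest. If the next step has length at most $\eta$, Lemma A.4(b) makes those biases at least $\nu(u_+-u_-)/4$. So by Lemma A.2(c) the step has length at least a fixed positive constant. Descent bounds the number of such steps.

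The same two arguments give (F3). Indeed $\pi_{\lambda_+}-\pi$ and $\pi-\pi_{\lambda_-}$ have positive minima on $[0,\theta_*]$, and we take $\tau$ smaller than both.

**Alternation in one block.** Fix a primed start. Suppose that block $i$ fires by time $k$ at one end $\lambda'$ of a subinterval of $\Lambda$, and never fires at the other end $\lambda''$. For $j>k$, the function

$$F_j(\lambda)=\max_{l\le j}v_l^{(i)}(\lambda)$$

is continuous. It satisfies $F_j(\lambda'')<\theta_1$, and Lemma A.4(a) gives $F_j(\lambda')>\theta_2$. Let $\lambda_{j,s}$ be the point nearest $\lambda''$ at which $F_j=\theta_s$.

At $\lambda_{j,s}$ the block cannot fire before time $j$, because that would give $F_j>\theta_2$. So it fires at time $j$ with $v=\theta_s$, and by (F1) it enters $U_s$. Also $F_{j+1}(\lambda_{j,1})>\theta_2$. The intermediate value theorem now shows that

$$\lambda_{j,2},\ \lambda_{j,1},\ \lambda_{j+1,2},\ \lambda_{j+1,1},\ \dots$$

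move strictly monotonically toward $\lambda''$. In particular, the closed intervals $I_j$ with ends $\lambda_{j,1},\lambda_{j,2}$ are pairwise disjoint.

**Passing to the next block.** The sets $O_s$ of values $\lambda$ at which block $i$ enters $U_s$ are relatively open and disjoint. Fix $j$ and $s$. Move through $I_j$ from $\lambda_{j,s}$ to the first point $\bar\lambda$ outside $O_s$. This point belongs to neither $O_1$ nor $O_2$.

By (F2), block $i+1$ never fires at $\bar\lambda$, and it fires by time $j+k_1+k_2$ at $\lambda_{j,s}$. The preceding argument therefore applies to block $i+1$ on this smaller interval. Throughout its interior, block $i$ enters $U_s$.

By induction we may prescribe any $(s_1,\dots,s_q)\in\{1,2\}^q$ and any times with $j_1>k$ and $j_{i+1}>j_i+k_1+k_2$. We obtain a value of $\lambda$ near which every block $i$ enters $U_{s_i}$. Step lengths tend to zero, so by Lemma A.4(b) the corresponding model is selected.

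**Part 1.** The start $0$ is primed. By (F3), the construction applies with $\lambda'=\lambda_-$ and $\lambda''=\lambda_+$. Letting $j_q$ increase produces infinitely many alternations between any prescribed model and the one with the other value of $s_q$.

**Part 2.** Fix $s_1,\dots,s_{q-1}$. Different time sequences give disjoint intervals $I_{j_q}$ at the last level. The $k$th iterate is $L^k$-Lipschitz in $\lambda$, for some $L>1$. By (F1), the outcome of block $q$ at each end of $I_{j_q}$ persists over a distance of at least $\gamma_1L^{-j_q}$, with $\gamma_1>0$ fixed.

If $j_q\le(\log n)/(2\log L)$ and $n$ is large, this distance exceeds the mesh. Then $I_{j_q}$ contains grid points with both outcomes, and it contributes to $K_n(\Lambda)$. The number of such time sequences is at least a constant times $(\log n)^q$. Fixing $j_1$ gives the bound with exponent $q-1$ quoted after Theorem 3.1.

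**Part 3.** All blocks remain dormant at grid points $\lambda\ge\lambda_+$. For SCAD this follows from Lemma A.2, since the rivals stay zero and all biases are negative. For the other penalties dormant means zero, and zero is stationary at $\lambda_+$ and hence above it.

By (F3), there is a first grid point $\lambda'$ at which block 1 fires. Let $\lambda''\le\lambda_+$ be the preceding grid point, and let $\beta^0$ be the limit point passed on from it. It is fixed by $M_{\lambda''}$, so Lemma A.4(a) excludes $v=\theta_1$ in its first block. By (F2) and Lemma A.2(a), $\beta^0$ is primed.

From $\beta^0$, block 1 fires at $\lambda'$ and never fires at $\lambda''$. The construction gives a point between them at which each block enters its prescribed set $U_{s_i}$. Insert that point. By Lemma A.4(b), the blocks stay in these sets in all later runs, and the same model is selected.

**Part 4.** Before choosing $\epsilon$, fix $\theta^\circ\in(r_0,\theta_1)$ with $f(\theta^\circ)>\theta_1$. At $\lambda_+$, use the primed starts $(A_\theta,0,\dots,0)$ with $0\le\theta\le\theta^\circ$. They satisfy the bound on the initial objective because $\xi_0(A_\theta)\le0$. Block 1 never fires for $\theta=0$, and it fires at the first step for $\theta=\theta^\circ$. The construction used only (F1), (F2) and continuity of the iterates in the parameter, so it applies with $\theta$ in place of $\lambda$. ∎

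### A.4 Proof of Theorem 3.1

The *label* of $\beta$ at $\lambda$ records the sign of each coordinate and, for each nonzero coordinate, the linear piece of $\pi_\lambda$ that contains $|\beta_j|$. Breakpoints are assigned to the piece on their left. There are finitely many labels. The *itinerary* of a run is its sequence of labels.

Given the labels of $\beta^0,\dots,\beta^k$, condition (1) determines $\beta^k$ as an affine function of $\lambda$. The conditions for those labels to occur are linear inequalities in $\lambda$. So each finite or infinite itinerary occurs on an interval, possibly empty or a single point.

A stationary point with label $\mathcal L$ and support $\mathcal A$ must equal $\beta^{\mathcal L}(\lambda)$, where

$$\beta^{\mathcal L}_{\mathcal A}(\lambda)=(G_{\mathcal{AA}}-\kappa\Delta)^{-1}(z_{\mathcal A}-\lambda b^{\mathcal L}).$$

Here $b^{\mathcal L}$ is constant and $\Delta$ marks the coordinates on the sloping piece of $\pi_\lambda$. Call the point *degenerate* if a nonzero coordinate is at a breakpoint or a zero is not strict. Each such event implies one of finitely many equations $\ell(z)=\text{const}\cdot\lambda$, with $\ell$ a nonzero linear form. Exclude the hyperplanes $\ell(z)=0$. Degenerate stationary points then occur only for $\lambda$ in a finite set $E$.

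Fix a compact interval $I\subset(0,\infty)\setminus E$. By nondegeneracy and compactness, there is $\rho>0$ such that, for $\lambda\in I$, the point $M_\lambda(\alpha)$ has the label of any stationary point within distance $\rho$ of $\alpha$. Again by compactness, both ends of any sufficiently short step of a run lie within $\rho$ of one stationary point. So a short step is never followed by a change of label. By descent at most $m_0$ steps are not short, uniformly on $I$. Each run therefore changes label at most $m=m_0+1$ times.

**Part 1.** For $\lambda\notin E$ the itinerary is eventually constant. There are countably many such itineraries, and each determines the selected model. Every knot lies in $E$ or is an endpoint of one of their intervals.

**Part 2.** Fix an itinerary up to a time $k$ at which a label $\mathcal L$ begins. Suppose this label is kept for exactly $l$ further steps and then changes. If $l>m_0$, one of these steps is short, so $\beta^{\mathcal L}(\lambda)$ is a stationary point with label $\mathcal L$. On its support, (1) gives

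$$\beta^{k+l}-\beta^{\mathcal L}=J^l(\beta^k-\beta^{\mathcal L}),\qquad J=H_{\mathcal{AA}}^{-1}(H_{\mathcal{AA}}-G_{\mathcal{AA}}+\kappa\Delta).$$

The matrix $J$ is similar to a positive semidefinite matrix. Its eigenvalues $\sigma_i$ differ from $1$ because $G$ is generic. The coordinates $a_i(\lambda)$ of $\beta^k-\beta^{\mathcal L}$ in a fixed eigenbasis are affine in $\lambda$, and they are uniformly bounded wherever the given itinerary occurs.

The vector $\beta^{k+l}-\beta^{\mathcal L}$ is bounded. Its norm exceeds $\rho$, since the next label is different. For $l$ beyond a fixed constant, the eigenvalues below $1$ contribute less than $\rho/2$. Hence, for some $i$ with $\sigma_i>1$,

$$\Big|\,l+\frac{\log|a_i(\lambda)|}{\log\sigma_i}\Big|\le C,$$

where $C$ does not depend on $k$, $\lambda$ or the earlier itinerary.

On $n+1$ equally spaced points, the absolute values of a nonzero affine function lie within a factor $2n+1$ of each other, apart from at most one point. So $l$ takes $O(\log n)$ values at the grid points that share the given initial itinerary. Applying this at each of at most $m$ label changes shows that the grid carries $O((\log n)^m)$ itineraries. Each occupies an interval, which bounds $K_n(I)$.

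**Part 3.** Here $\xi_\lambda$ is strictly convex. For $\lambda\notin E$ the eventual label is that of its unique stationary point. The values of $\lambda$ at which this point has a given label form an interval, and there are finitely many labels. ∎

### A.5 Proof of Corollary 3.2

In part 1, $G$ has a positive density on the positive definite matrices, and $z$ given $X$ is a nondegenerate Gaussian vector. Every nonempty open set of data therefore has positive probability.

For part 2, take predictors $N(0,G^*)$ and coefficient vector $\beta^*=(G^*)^{-1}z^*$. Then $(G,z)\to(G^*,z^*)$ almost surely.

For part 3, take predictors $x\sim N(0,4G^*)$ and coefficient vector $\sigma\beta^*$, with $\sigma>0$. Let $g_N$ be the average negative loglikelihood, and put $g(\beta)=\sigma^{-2}g_N(\sigma\beta)$. For SCAD and MCP, $\pi_{\sigma\lambda}(\sigma r)=\sigma\pi_\lambda(r)$. So the runs for $g_N$ at $\sigma\lambda$ are $\sigma$ times the runs for $g$ at $\lambda$.

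Let $\psi$ be the logistic function. As $N\to\infty$, almost surely and uniformly on $\|\beta\|\le R$,

$$\nabla g(\beta)\to\sigma^{-1}\,\mathbb E\big[x\{\psi(\sigma x^T\beta)-\psi(\sigma x^T\beta^*)\}\big].$$

Since $\psi'(0)=1/4$ and $\psi''$ is bounded, the right side equals $G^*\beta-z^*+O(\sigma)$ uniformly on the ball. Also $t\to\vartheta/\|G^*\|$. Fix $\sigma$ small. Then (11) holds with probability tending to one.

On that event $g$ is coercive, because it is convex and exceeds $g(0)$ on a sphere. Its Hessian is positive definite and bounded above by $X^TX/(4N)$. So $g$ is admissible, and Section A.3 gives the conclusions on $\sigma\Lambda$. ∎
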